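# Rational Barrier Functions of Subpolynomial Degree for Reach-Avoid Verification of Polynomial Systems with Absolutely Continuous Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how large a barrier function must be when the threshold in an infinite-horizon reach-avoid specification lies $\delta$ below the exact probability. We fix a discrete-time polynomial system with rational data and disturbances uniform on a box. The safe and target sets are bounded, open and semialgebraic, the initial set is compact and semialgebraic, and the transition kernels are uniformly absolutely continuous. We prove that, as $\delta\to0$, a rational barrier function can be constructed and checked deterministically in time
$$\exp\Big(O\big(\sqrt{\log(1/\delta)\,\log\log(1/\delta)}\big)\Big),$$
with constants depending on the system. This bound, which also bounds the degree, grows more slowly than every positive power of $1/\delta$. The degree bound is nearly optimal: one scalar linear system requires degree $\exp(\Omega(\sqrt{\log(1/\delta)}))$. Two further examples show that a power of $1/\delta$ can be necessary if the barrier function must be a polynomial, or if absolute continuity is dropped.

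## 1 Introduction

A reach-avoid specification asks that a stochastic system enter a target set before leaving a safe set, with probability at least $\epsilon$ from every initial state. A barrier function proves such a statement about an unbounded horizon through a few one-step inequalities.

Recent converse theorems show that this form of proof is complete whenever the specification holds with a strict margin. Xue [3] treated a single initial state, and Xue and Ong [2] obtained lower semicontinuous barrier functions for compact initial sets. Xue [1] then assumed that the transition kernels are uniformly absolutely continuous. Under this assumption he obtained continuous and polynomial barrier functions, together with a complete sum-of-squares (SOS) hierarchy.

The purpose of these theorems is synthesis, so it matters what a certificate costs when the margin $\delta$ is small. The proof in [1] uses Egoroff's theorem and the Stone–Weierstrass theorem and gives no bound. With bounded noise, one would expect a power of $1/\delta$. The reach-avoid probability jumps at the boundaries of the safe and target sets. Bounded noise does not erase these jumps: it turns them into weaker singularities, whose number can grow exponentially with time.

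We show that the cost is nevertheless $\delta^{-o(1)}$, and that the assumption introduced in [1] is what makes this possible. For polynomial dynamics, it implies that a grid with $\eta^{-O(1)}$ cells approximates the transition operator within $\eta$ in norm. The error of that grid can be reduced to $\eta^k$ by using accurate probabilities of horizon at most $k$. These probabilities are integrals in $O(k)$ variables, and we obtain $L$ bits of them at cost $L^{O(k)}$. For $\delta=2^{-L}$, the two costs balance at $k\approx\sqrt{L/\log L}$.

The contributions are the following. All constants depend on the system, which is fixed.

1. For polynomial systems with uniform disturbances, semialgebraic sets and uniformly absolutely continuous kernels (Assumptions 1 and 2), we construct a rational barrier function that is tight to $2^{-L}$ on the whole initial set. Its degree, the time to construct it and the time to check it are $\exp(O(\sqrt{L\log L}))$ (Theorem 1 and Corollary 1).
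2. For the system $x_{k+1}=2x_k+\theta_k$ and suitable intervals, every rational barrier function of this accuracy has degree at least $2^{(1-o(1))\sqrt L}$. Thus the worst-case degree in this class is $\exp(L^{1/2+o(1)})$ (Theorem 2(a)).
3. Under the same assumptions, polynomial barrier functions can require degree $\Omega(1/\delta)$. Without Assumption 2, rational ones can require degree $\Omega(\delta^{-1/2})$ (Theorem 2(b),(c)).

### Related Work

Barrier certificates for stochastic systems were developed in [5]. Besides [1–3], recent work includes a converse theorem for uniformly elliptic diffusions [4], time-varying reach-avoid certificates [6], and complete certificates for $\omega$-regular properties [7].

Quantitative guarantees have mainly come from discretization. Finite abstractions have errors proportional to the mesh size [8], and Tkachev and Abate [9] reduce infinite horizons to finite ones. For the related problem of computing a unique invariant measure, Braverman, Grigo and Rojas [10] obtain time polynomial in $1/\delta$ with uniform noise. Their bound polynomial in $\log(1/\delta)$ needs an analytic kernel, such as a Gaussian. Recent certified computations with bounded noise also use grids [11]. To our knowledge, the literature contains no bound of the form $\delta^{-o(1)}$ for reach-avoid probabilities of the systems considered here, even at one initial state.

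Several ingredients of the proof are borrowed. Splitting a compact operator into a finite-rank part and a small remainder is classical [12], and recursion (5) below is of the kind used in the transfer tensor method [13]. Rational approximation of $|t|$ is due to Newman [14]. Absorbing a small exceptional set by a constant shift comes from [1].

For integration, Lairez, Mezzarobba and Safey El Din [15] use Picard–Fuchs equations to compute the volume of a fixed semialgebraic set in time nearly linear in the number of digits. Our integrals have parameters, and their dimension grows with the precision, so we prove the estimate we need. We use Griffiths–Dwork reduction [16, 17], deformation from the Fermat hypersurface as in Sertöz [18], and an estimate for the Hodge metric [19]. The charts in Section 4.3 are in the spirit of Yomdin's analytic parametrizations [20] and of complex cells [21].

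**From Existence to Size.** We use the same barrier-like condition and the same kernel assumption as [1]. The advance is a nearly sharp bound on the degree of a rational certificate, and an algorithm that attains it.

Section 2 states the problem and the approximation tools. Section 3 constructs the barrier function. Section 4 proves the integration estimate, Section 5 gives the lower bounds, and Section 6 concludes.

We write $\mu$ for Lebesgue measure and $\langle t\rangle=\max\{0,\min\{1,t\}\}$. Time means the number of bit operations. Unnamed positive constants $C$ and $c$ may change from line to line.

## 2 Preliminaries

This section describes the systems, recalls the barrier-like condition of [1], and introduces the rational functions used as certificates.

### 2.1 Discrete-Time Stochastic Systems

We consider
$$x_{k+1}=f(x_k,\theta_k),\qquad x_k\in\mathbb R^n,\tag{1}$$
with independent disturbances $\theta_k$ and transition kernel $\mathbb P(x,B)=\Pr(f(x,\theta)\in B)$. The safe, target and initial sets are $\mathcal X$, $\mathcal X_r\subset\mathcal X$ and $\mathcal X_0$. We put $\mathcal C=\mathcal X\setminus\mathcal X_r$.

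Let $\mathbb P_{\rm RA}(x)$ be the probability that the trajectory from $x$ enters $\mathcal X_r$ before it leaves $\mathcal X$. It equals $1$ on $\mathcal X_r$ and $0$ outside $\mathcal X$.

**Problem 1.** Given $\epsilon\in(0,1)$, produce a checkable certificate that $\mathbb P_{\rm RA}\ge\epsilon$ on $\mathcal X_0$. The cost is measured in terms of the *margin* $\delta=\inf_{\mathcal X_0}\mathbb P_{\rm RA}-\epsilon$.

**Assumption 1.**

1. The map $f$ is polynomial in $(x,\theta)$ with rational coefficients, and $\theta_k$ is uniform on $\Theta=[-1,1]^m$.
2. The sets $\mathcal X=\{h>0\}$ and $\mathcal X_r=\{g>0\}$ are bounded. Each of $h$ and $g$ is a maximum of minima of finitely many nonzero polynomials with rational coefficients, called the *defining polynomials*.
3. The sets $\emptyset\ne\mathcal X_0\subseteq\mathcal C$ and $\widehat{\mathcal X}\supseteq\overline{\mathcal X}\cup f(\overline{\mathcal X},\Theta)$ are compact and semialgebraic over $\mathbb Q$.

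**Assumption 2** ([1]). For each $\rho>0$ there is $\eta>0$ such that $\mathbb P(x,B)<\rho$ whenever $x\in\mathcal C$ and $B\subseteq\widehat{\mathcal X}$ is a Borel set with $\mu(B)<\eta$.

The noise may enter nonlinearly and depend on the state, and the transition densities may be unbounded. Both numerical examples in [1] satisfy these assumptions, after rescaling the disturbances and taking $\widehat{\mathcal X}$ to be a large ball.

### 2.2 Barrier Functions

A *barrier function* is a continuous $v:\widehat{\mathcal X}\to\mathbb R$ that satisfies, for some $\gamma\in(0,1)$ and $\beta\ge0$,
$$
\begin{aligned}
v&\ge\epsilon-\tfrac{(1-\epsilon)\beta}{1-\gamma}&&\text{on }\mathcal X_0,&&\text{(2a)}\\
\beta+v&\le\gamma\,\mathbb E_\theta[v(f(\cdot,\theta))]&&\text{on }\overline{\mathcal C},&&\text{(2b)}\\
v&\le1&&\text{on }\overline{\mathcal X_r},&&\text{(2c)}\\
(1-\gamma)v&\le-\beta&&\text{on }\overline{\widehat{\mathcal X}\setminus\mathcal X}.&&\text{(2d)}
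\end{aligned}
$$

**Proposition 1** ([1]). Under Assumption 1, the existence of a barrier function implies $\mathbb P_{\rm RA}\ge\epsilon$ on $\mathcal X_0$. If Assumption 2 also holds and $\mathbb P_{\rm RA}>\epsilon$ on $\mathcal X_0$, then a polynomial barrier function exists.

We need soundness in the following pointwise form.

**Lemma 1.** Under Assumption 1, let $v$ be continuous and satisfy (2b)–(2d). Then $\hat v=\frac{(1-\gamma)v+\beta}{1-\gamma+\beta}$ satisfies (2b)–(2d) with $\beta=0$, and $\hat v\le\mathbb P_{\rm RA}$ on $\widehat{\mathcal X}$. Condition (2a) is equivalent to $\hat v\ge\epsilon$ on $\mathcal X_0$.

*Proof.* The statements about (2) follow by substitution. Let $s=\sup_{\widehat{\mathcal X}}(\hat v-\mathbb P_{\rm RA})$. On $\mathcal C$ we have $\mathbb P_{\rm RA}=\mathbb E[\mathbb P_{\rm RA}(f)]\ge\gamma\mathbb E[\mathbb P_{\rm RA}(f)]$, so $\hat v-\mathbb P_{\rm RA}\le\gamma s$ there. Elsewhere this difference is nonpositive. Hence $s\le0$. ∎

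### 2.3 Regular Rational Functions

A rational function $A/B$ is *regular* if $A$ and $B$ have integer coefficients and $B\ge1$ at all real points. It has *size* at most $T$ if the degrees of $A$ and $B$ and the bit lengths of their coefficients are at most $T$. Regular functions are closed under rational linear combinations, products and composition.

**Lemma 2.** Let $T\ge2$. Suppose that $G$ is formed by a bounded number of maxima and minima from regular functions of size at most $T$ in $N\le T$ variables. Then one can compute, in time $T^{O(N)}$, a regular function of size $T^{O(1)}$ within $2^{-T}$ of $G$ on $[-4,4]^N$. The same holds for a product of at most $T$ such functions $G$.

*Proof.* The given functions are bounded by $2^{O(T)}$ on the cube, and $\max\{s,t\}=(s+t+|s-t|)/2$. After rescaling, it suffices to approximate $|t|$ on $[-1,1]$ within $3\cdot2^{-J}$, where $J=T^{O(1)}$. Following [14], set
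$$p(t)=\prod_{j=0}^J(t+2^{-j})^J,\qquad r(t)=t\,\frac{p(t)-p(-t)}{p(t)+p(-t)}.$$
The denominator is even with positive coefficients, so $r$ is regular after clearing denominators. The function $r$ is even, and $0\le r(t)\le t$ on $[0,2^{-J}]$. For $t\in[2^{-J},1]$, some $2^{-j}$ is within a factor $2$ of $t$. Hence $|p(-t)/p(t)|\le3^{-J}$, which gives $|r(t)-t|\le3\cdot3^{-J}$. ∎

The second tool is proved in Section 4, independently of Section 3.

**Proposition 2.** Fix $n$. Let $R(x,u)$ be a regular function on $\mathbb R^n\times\mathbb R^N$ of size at most $T$, where $T\ge\max\{N,2\}$ and $N\geq 1$. In time $T^{O(N)}$ one can compute a regular function $\widetilde R(x)$ such that
$$\Big|\widetilde R(x)-\int_{[-1,1]^N}R(x,u)\,du\Big|\le2^{-T}\qquad\text{for all }x\in[-1,1]^n.$$
The constant in the exponent depends only on $n$.

We also use standard polynomial-time algorithms for linear algebra and univariate root approximation. In a fixed number of variables, square-free parts, discriminants, sample points of semialgebraic sets and the truth of first-order sentences over $\mathbb R$ are likewise computable in polynomial time [22].

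## 3 Rational Barrier Functions of Subpolynomial Degree

We first turn Assumption 2 into quantitative estimates. We then approximate probabilities of short horizon, assemble the discounted value function from them, and convert it into a barrier function. Assumptions 1 and 2 hold throughout this section. We rescale the state so that $\widehat{\mathcal X}\subseteq[-\frac12,\frac12]^n$.

On the bounded Borel functions on $\overline{\mathcal C}$, with the supremum norm, define
$$\mathsf P\varphi(x)=\int_{\mathcal C}\varphi(y)\,\mathbb P(x,dy),\qquad b(x)=\mathbb P(x,\mathcal X_r).$$
The series $\sum_{j\ge0}\mathsf P^jb$ is at most $1$ on $\overline{\mathcal C}$ and equals $\mathbb P_{\rm RA}$ on $\mathcal C$.

**Lemma 3.** There are $C,a>0$ and $\rho\in(0,1)$ such that the following hold for all $x,x'\in\overline{\mathcal C}$.

1. $\mathbb P(x,\{|q|\le t\})\le Ct^a$ for $t>0$, whenever $q$ is a defining polynomial or $q(y)=y_i-c$ with $|c|\le1$.
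2. $|\mathbb E[\varphi(f(x,\theta))]-\mathbb E[\varphi(f(x',\theta))]|\le C|x-x'|^a$ for every Borel $\varphi$ with $|\varphi|\le1$.
3. $\|\mathsf P^jb\|\le C\rho^j$ for all $j\geq0$.

*Proof.* **Step 1: Small Values.** For an open set $O$, the function $\mathbb P(\cdot,O)$ is lower semicontinuous by Fatou's lemma. Every null set lies in open sets of arbitrarily small measure. Assumption 2 therefore makes $\mathbb P(x,\cdot)$ absolutely continuous for every $x\in\overline{\mathcal C}$.

Consequently $q(f(x,\cdot))$ is a nonzero polynomial. By Sard's theorem, so is $J(x,\cdot)$, where $J=\det(f_\theta f_\theta^{\top})$ and $f_\theta$ is the Jacobian matrix in $\theta$. Put
$$s(\theta)=\prod_i(1-\theta_i^2),\qquad H=Js.$$
By compactness, the maxima over $\Theta$ of $|q(f(x,\cdot))|$ and $|H(x,\cdot)|$ are bounded away from zero, uniformly in $x$ and $c$.

The Remez inequality of [23] states that $\Pr(|p(\theta)|\le t\max_\Theta|p|)\le4m\,t^{1/d}$ for a nonzero polynomial $p$ of degree at most $d$. This proves part 1, and it gives the same bound for $\Pr(|H(x,\theta)|\le t)$.

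**Step 2: Total Variation.** We integrate by parts with a cutoff, as in [24]. For $0<t\le1$ let $\omega=H^2/(H^2+t^2)$. For $x\in\overline{\mathcal C}$,
$$\mathbb E[1-\omega]\le t+\Pr(|H|\le\sqrt t)\le t+Ct^{a/2}.$$
Let $\varphi$ be smooth with $|\varphi|\le1$, and put $\xi=f_\theta^{\top}\operatorname{adj}(f_\theta f_\theta^{\top})\,\partial_{x_i}f$. Since $f_\theta\xi=J\partial_{x_i}f$,
$$\omega\,\partial_{x_i}(\varphi\circ f)=\nabla_\theta(\varphi\circ f)\cdot\frac{sH\xi}{H^2+t^2}.$$
The last vector field vanishes on $\partial\Theta$, and its divergence is $O(t^{-2})$. Also $\partial_{x_i}\omega=O(t^{-1})$. Hence $|\partial_{x_i}\mathbb E[\omega\,\varphi(f)]|\le Ct^{-2}$ throughout $[-1,1]^n$.

The difference in part 2 is therefore at most $C(t+t^{a/2}+t^{-2}|x-x'|)$. Take $t=\min\{1,|x-x'|^{1/3}\}$ and decrease $a$. Smooth test functions determine the total variation norm, so part 2 follows.

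**Step 3: Tails.** By part 2 and the Arzelà–Ascoli theorem, $\mathsf P$ is compact. Since $\|\mathsf P\|\le1$, the complexified space is a direct sum of two closed invariant subspaces. The first is finite-dimensional and carries the eigenvalues of modulus one. On the second, the spectral radius is less than one.

On the first subspace, $\mathsf P$ is diagonalizable because its powers are bounded. So no nonzero orbit there tends to zero. But $\mathsf P^jb\to0$ pointwise, and hence uniformly by equicontinuity. Thus $b$ lies in the second subspace, which proves part 3. ∎

The next lemma treats short horizons. Composing $f$ with itself would make the degree exponential in the horizon, so we keep the intermediate states as integration variables.

**Lemma 4.** Let $L\ge2$ and $1\le j\le L$. Let $B$ be either $\mathcal X_r$ or the intersection of $\mathcal C$ with a box in $[-1,1]^n$ whose corners are rational with $O(L)$ bits. In time $L^{O(j)}$ one can compute a regular function within $2^{-L}$, on $\overline{\mathcal C}$, of
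$$p(x)=\Pr(x_1,\dots,x_{j-1}\in\mathcal C,\ x_j\in B\mid x_0=x).$$

*Proof.* For $l<j$ let $\chi_l=\langle\Lambda\min\{h,-g\}\rangle$. If $B=\mathcal X_r$, let $\chi_j=\langle\Lambda g\rangle$. Otherwise define $\chi_j$ like the earlier $\chi_l$, including in the minimum the affine functions that define the box.

Each $\chi_l$ vanishes outside the corresponding set. It equals the indicator of that set unless $|q|\le1/\Lambda$ for one of boundedly many polynomials $q$ from Lemma 3(1). Considering the first step at which they differ gives
$$\Big|p(x)-\mathbb E\prod_{l=1}^j\chi_l(x_l)\Big|\le Cj\Lambda^{-a}.$$

Next let $y_0=x$ and $y_l=f(y_{l-1},\theta_{l-1})+\xi_l$. The coordinates of the $\xi_l$ are independent, with density $\tau(t)=\omega^{-1}\langle1-|t|/\omega\rangle$. For small $\omega$, induction gives $|x_l-y_l|\le C^l\omega$ up to and including the first $l\le j$ with $x_l\notin\mathcal X$. At such a step $\chi_l(x_l)=0$. Therefore $\prod\chi_l(x_l)$ and $\prod\chi_l(y_l)$ differ by at most $jC^{j+1}\Lambda\omega$.

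Choose $\Lambda=2^{O(L)}$ and then $\omega=2^{-O(L)}$ so that both errors are at most $2^{-L-2}$. Now $\mathbb E\prod\chi_l(y_l)$ is the integral over $[-1,1]^{(n+m)j}$ of
$$2^{-mj}\prod_{l=1}^j\chi_l(y_l)\prod_{i=1}^n\tau\big(y_{l,i}-f_i(y_{l-1},\theta_{l-1})\big).$$
Lemma 2 replaces this integrand by a regular function of size $L^{O(1)}$, changing the integral by at most $2^{-L-2}$. Apply Proposition 2 with $N=(n+m)j$ and $T=L^{O(1)}$. ∎

Now set $\gamma=1-2^{-2L}$ and $\mathsf A=\gamma\mathsf P$, and define
$$W=\sum_{j\ge0}\gamma^{j+1}\mathsf P^jb.$$
Then $0\le W\le1$ and $W=\gamma b+\mathsf AW$. Lemma 3(3) gives
$$0\le\mathbb P_{\rm RA}-W\le(1-\gamma)\sum_{j\ge0}(j+1)\|\mathsf P^jb\|\le C2^{-2L}\quad\text{on }\mathcal C.\tag{3}$$
Truncating the series for $W$ would call for a horizon of order $L$. The central step is that a horizon below $\sqrt L$ suffices.

**Lemma 5.** For large $L$, one can compute in time $\exp(O(\sqrt{L\log L}))$ a regular function $w$ with $|w-W|\le2^{-4L}$ on $\overline{\mathcal C}$.

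*Proof.* **Step 1: A Coarse Grid.** Put
$$k=\lceil\sqrt{L/\log L}\,\rceil,\qquad\eta=2^{-\lceil20L/k\rceil}.$$
Partition $\overline{\mathcal C}$ by a dyadic grid into nonempty cells $Z_1,\dots,Z_M$, and compute algebraic points $z_i\in Z_i$. Let $\Pi\varphi=\sum_i\varphi(z_i)1_{Z_i}$. By Lemma 3(2), a mesh of size $\eta^{O(1)}$ ensures
$$\|(I-\Pi)\mathsf A\|\le\eta,\qquad\|(I-\Pi)b\|\le\eta.$$
Thus $M=2^{O(L/k)}$, and $M\le2^L$ for large $L$.

Define $\varphi_0=\gamma b$, $\varphi_i=\mathsf A1_{Z_i}$ for $i\geq1$, and $\mathsf F=\mathsf A(I-\Pi)$. For $j\ge1$,
$$\mathsf F^j=\mathsf A\,\big((I-\Pi)\mathsf A\big)^{j-1}(I-\Pi).$$
Hence $I-\mathsf F$ is invertible, and $\|\mathsf F^j\varphi_i\|\le\eta^j$ for $0\le i\le M$. Let $\psi_i=\sum_{j\ge0}\mathsf F^j\varphi_i$, so that $\|\psi_i\|\le2$. Since $(I-\mathsf F)W=\varphi_0+\mathsf A\Pi W$,
$$W=\psi_0+\sum_{i=1}^Mc_i\psi_i,\qquad c_i=W(z_i).\tag{4}$$

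**Step 2: A Stable Linear System.** Evaluating (4) at the points $z_l$ gives $(I-G)c=(\psi_0(z_l))_l$, where $G_{li}=\psi_i(z_l)$. We claim that $I-G$ is invertible and $\|(I-G)^{-1}\|_\infty\le2^{2L}$.

Suppose that $(I-G)c'=e$, and put $u=\sum_ic_i'\psi_i$. Then $u(z_l)=c_l'-e_l$, so
$$(I-\mathsf F)u=\sum_ic_i'\varphi_i=\mathsf A\Pi u+\sum_ie_i\varphi_i.$$
It follows that $(I-\mathsf A)u=\mathsf A\sum_ie_i1_{Z_i}$. Hence $\|u\|\le\gamma|e|_\infty/(1-\gamma)$ and $|c'|_\infty\le|e|_\infty/(1-\gamma)$. This proves the claim.

**Step 3: Short Horizons Determine the $\psi_i$.** Keeping only the terms $j<k$ in $\psi_i$ causes an error of at most $2\eta^k\le2^{1-20L}$. The identity $\mathsf A^j-\mathsf F^j=\sum_{l<j}\mathsf A^{j-1-l}(\mathsf A\Pi)\mathsf F^l$ gives
$$\mathsf F^j\varphi_i=\mathsf A^j\varphi_i-\sum_{l<j}\sum_{i'=1}^M(\mathsf F^l\varphi_i)(z_{i'})\;\mathsf A^{j-1-l}\varphi_{i'}.\tag{5}$$
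For $j<k$, the function $\mathsf A^j\varphi_i$ is $\gamma^{j+1}$ times a probability from Lemma 4 of horizon $j+1\le k$. Approximate these $(M+1)k$ functions within $e_0$ by regular functions. Then run (5) for increasing $j$, rounding the point values within $e_0$.

Every exact function and point value in (5) is bounded by $1$. As long as the errors stay below $1$, they grow by a factor of at most $O(kM)$ with each increment of $j$. Since $(CkM)^k=2^{O(L)}$, some $e_0=2^{-O(L)}$ yields regular functions $\tilde\psi_i$ within $2^{-19L}$ of $\psi_i$. Each is a rational linear combination of the $(M+1)k$ initial approximants.

**Step 4: Assembly.** Evaluating the $\tilde\psi_i$ gives $G$ and the right-hand side of the linear system within $2^{-17L}$ in the $\infty$-norm. By Step 2, solving the approximate system gives $\tilde c$ with $|\tilde c-c|_\infty\le2^{-14L}$. By (4), the function $w=\tilde\psi_0+\sum_i\tilde c_i\tilde\psi_i$ has the required accuracy.

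The calls to Lemma 4 take time $(M+1)kL^{O(k)}$. The remaining operations involve only $n$ variables and take time polynomial in this quantity. The total is $\exp(O(L/k+k\log L))$, as claimed. ∎

It remains to restore the behavior on the target and unsafe sets, and to absorb the errors.

**Theorem 1 (Rational Barrier Functions).** Fix a system and sets satisfying Assumptions 1 and 2. There are constants $C,L_0$ and a deterministic algorithm with the following property. For every integer $L\ge L_0$, it returns a regular rational function $v$, with size and running time at most $\exp(C\sqrt{L\log L})$, such that:

1. conditions (2b)–(2d) hold with $\gamma=1-2^{-2L}$, $\beta=0$, and slack at least $2^{-4L}$;
2. $\mathbb P_{\rm RA}-2^{-L}+2^{-4L}\le v\le\mathbb P_{\rm RA}$ on $\mathcal X_0$.

In particular, if the margin is at least $2^{-L}$, then $v$ satisfies (2a)–(2d) with slack at least $2^{-4L}$.

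*Proof.* **Step 1: Construction.** Put $\zeta=2^{-4L}$ and $s=2^{-L-1}$, and take $w$ from Lemma 5. Let $E$ be the set where $|q|\le1/\Lambda$ for some defining polynomial $q$. By Lemma 3(1) and compactness of $\mathcal X_0$, we can choose an integer $\Lambda=2^{O(L)}$ such that
$$\mathbb P(\cdot,E)\le\zeta\ \text{ on }\overline{\mathcal C},\qquad\Lambda h\ge1\ \text{ on }\mathcal X_0.$$
Define
$$u=\big\langle\min\{\Lambda h,\ \max\{w,\Lambda g\}\}\big\rangle.$$
Lemma 2 gives a regular $v$ within $\zeta$ of $u-s$ on $\widehat{\mathcal X}$. This takes time polynomial in $L$ and the size of $w$.

**Step 2: Bellman Inequality.** On $\overline{\mathcal C}$ we have $g\le0$, and so $u\le\langle w\rangle\le W+\zeta$. In the other direction, $u=1$ on $\mathcal X_r\setminus E$, $u\ge W-\zeta$ on $\mathcal C\setminus E$, and $u\ge0$ everywhere. Therefore, on $\overline{\mathcal C}$,
$$\gamma\mathbb E[u(f)]\ge\gamma b+\mathsf AW-2\zeta=W-2\zeta.$$
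For $L\ge4$ it follows that
$$\gamma\mathbb E[v(f)]-v\ge(1-\gamma)s-5\zeta=2^{-3L-1}-5\zeta\ge\zeta.$$

**Step 3: Target and Exterior Conditions.** Since $u\le1$, we have $v\le1-s+\zeta\le1-\zeta$ on $\widehat{\mathcal X}$. On the closed set $\widehat{\mathcal X}\setminus\mathcal X$ we have $u=0$, so $v\le-s+\zeta\le-\zeta$.

**Step 4: Initial Condition.** On $\mathcal X_0$ we have $u\ge W-\zeta$. By (3),
$$v\ge\mathbb P_{\rm RA}-C2^{-2L}-2\zeta-s\ge\mathbb P_{\rm RA}-2^{-L}+\zeta$$
for large $L$. The upper bound in part 2 follows from Lemma 1. ∎

The certificate can be checked without reference to its construction.

**Corollary 1 (Checking and Verification).** Fix a system and sets satisfying Assumptions 1 and 2.

1. There is a test that takes a regular $v$ of size at most $S$ and rationals $\gamma,\epsilon\in(0,1)$ of at most $S$ bits, and runs in time $S^{O(1)}$. It accepts only if (2a)–(2d) hold with $\beta=0$, and it accepts whenever they hold with slack $2^{-S}$.
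2. Suppose that the margin $\delta$ is positive and that $\epsilon$ is rational with $O(L)$ bits, where $L=2+\lceil\log_2(1/\delta)\rceil$. Then a checked barrier function can be found in time $\exp(O(\sqrt{L\log L}))$, without knowing $\delta$.

*Proof.* Proposition 2 with $N=m$ gives a regular $\widetilde R$ within $2^{-S-1}$ of $\mathbb E[v(f)]$, in time $S^{O(1)}$. Decide (2a), (2c), (2d) and the inequality $v+2^{-S-1}\le\gamma\widetilde R$ on $\overline{\mathcal C}$. These are first-order sentences in a fixed number of variables, which proves part 1.

For part 2, run Theorem 1 at successive precisions. Test each output with $S$ large enough to cover the inputs and the promised slack. ∎

## 4 Computation via Period Integrals

This section proves Proposition 2. We write the integral as a period of a projective hypersurface and bound the growth of periods under analytic continuation. The bound lets us evaluate the integral at single points, and then interpolate it in the state variable.

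A quantity is *moderate* if it is at most $T^{O(N)}$, with a constant depending only on $n$. The letter $K$ denotes moderate quantities and may increase from line to line. A fixed polynomial in moderate quantities is moderate.

### 4.1 Algebraic Representations

Let $N\ge3$ be odd, and let $D=T^{O(1)}$ be even with $D>N+1$. Write $U=(U_0,\dots,U_N)$ and $\Phi=\sum_iU_i^D$. For $1\le k\le N+1$, let $S_k$ be the space of homogeneous polynomials, or *forms*, of degree $kD-N-1$. Its dimension is moderate.

Call a monomial *reduced* if all its exponents are at most $D-2$. Every monomial in $S_1$ is reduced, and none in $S_{N+1}$ is. For a form $P$ of degree $D$, define the Macaulay map $M_k(P):S_k\to S_k$ as follows. It fixes the reduced monomials. It sends any other monomial $U^\alpha$ to $U^\alpha U_i^{1-D}\partial_iP$, where $i$ is the least index with $\alpha_i\ge D-1$. Put
$$\Delta(P)=\prod_{k=1}^{N+1}\det M_k(P).$$
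This is a homogeneous integer polynomial in the coefficients of $P$. Its degree is moderate, the absolute values of its coefficients sum to at most $2^K$, and $\Delta(\Phi)\ne0$. We compute it only along families with boundedly many parameters.

If $\Delta(P)\ne0$, then $S_{N+1}$ lies in the Jacobian ideal $\mathcal J=(\partial_0P,\dots,\partial_NP)$. Hence $X_P=\{P=0\}\subset\mathbb{CP}^N$ is smooth. Let $\mathcal H_P$ be its primitive cohomology in degree $N-1$, with Hodge filtration $F^\bullet$ and Hodge norm $\|\cdot\|$. Put $\Omega=\sum_i(-1)^iU_i\,dU_0\cdots\widehat{dU_i}\cdots dU_N$. We use three published facts.

**(H1) Residues** [16]. The residue map identifies $H^N(\mathbb{CP}^N\setminus X_P)$ with $\mathcal H_P$, compatibly with differentiation in families. For $1\le k\le N$, the map $H\mapsto\operatorname{Res}(H\Omega/P^k)$ induces an isomorphism from $S_k/(S_k\cap\mathcal J)$ onto $F^{N-k}/F^{N-k+1}$. For $k\ge2$, modulo exact forms,
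$$\frac{(\sum_iG_i\partial_iP)\,\Omega}{P^k}\equiv\frac{(\sum_i\partial_iG_i)\,\Omega}{(k-1)P^{k-1}}.\tag{6}$$

**(H2) Cup products** [25]; see also [26]. The cup product of the residues of $H\Omega/P^k$ and $H'\Omega/P^l$ vanishes if $k+l\le N$. If $k+l=N+1$, it equals
$$\pm\frac{(2\pi i)^{N-1}D(D-1)^{N+1}}{(k-1)!\,(l-1)!}\;c,$$
where $c$ is the unique number with $HH'\equiv c\det\operatorname{Hess}P\pmod{\mathcal J}$. We use only that the prefactor is a fixed power of $2\pi i$ times a nonzero rational of moderate bit length.

**(H3) Variation of the norm** [19, §16]. For a polarized variation of Hodge structure of rank $r$ on the punctured unit disc, the Higgs field has norm at most
$$\frac{\tfrac12\binom{r+1}{3}^{1/2}}{|t|\,\big|\log|t|\big|}.$$

For a variation on the whole unit disc, apply (H3) to punctured subdiscs of radius $1/4$. This bounds the Higgs field by $O(r^{3/2})$ on $|z|\le1/2$. The flat connection differs from a metric connection by the Higgs field plus its adjoint. Thus flat transport from $0$ to such a point $z$ changes Hodge norms by a factor of at most $\exp(O(r^{3/2}))$. The same holds on polydiscs, by restriction to lines. Our ranks are moderate, so this factor is at most $2^K$.

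Suppose that $\Delta(P)\ne0$. The reduced monomials span $S_k/(S_k\cap\mathcal J)$. They form a basis, because the complete intersections given by the partial derivatives of $P$ and of $\Phi$ have the same Hilbert function. By (H1), the classes
$$e_\alpha(P)=\operatorname{Res}(U^\alpha\Omega/P^k),\qquad U^\alpha\in S_k\text{ reduced},\quad1\le k\le N,$$
form a basis of $\mathcal H_P$.

### 4.2 Growth and Evaluation of Periods

Call $P$ *tame* if its coefficients have modulus at most $2^K$ and $|\Delta(P)|\ge2^{-K}$.

**Lemma 6.** Let $P_z$ be a holomorphic family of uniformly tame forms on the unit polydisc. Suppose that $P_0$ has coefficients in $\mathbb Q(i)$ of moderate bit length. Let $\lambda$ be a flat family of linear functionals on $\mathcal H_{P_z}$, and put $Y(z)=(\lambda(e_\alpha(P_z)))_\alpha$. Then
$$|Y(z)|\le2^K|Y(0)|\qquad\text{for }|z|_\infty\le1/2.$$

*Proof.* **Step 1: Upper Bound on the Basis.** We show that $\|e_\alpha(P)\|\le2^K$ for every tame $P$. Cramer's rule for $M_{N+1}(P)$ writes each $U_i^{(N+1)(D-1)}$ as $\sum_jG_j\partial_jP$, with coefficients at most $2^K$. Hence $|\nabla P|\ge2^{-K}$ on the complex unit sphere.

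For $k=1$, the class $e_\alpha$ is a holomorphic top form on $X_P$. Its Fubini–Study length at a point represented by a unit vector $U$ is at most $2^{O(N)}/|\nabla P(U)|$. The volume of $X_P$ is $D$ times that of a hyperplane. The Hodge norm of a holomorphic top form is its $L^2$ norm, up to a factor $2^{O(N)}$. The bound follows.

For $k>1$, write $U^\alpha=U^{\alpha'}m_1\cdots m_{k-1}$, with $U^{\alpha'}\in S_1$ and monomials $m_j$ of degree $D$. The forms $P+\sum_jt_jm_j$ are tame on a polydisc of radius $2^{-K}$. Transport $e_{\alpha'}(P+\sum_jt_jm_j)$ flatly to $\mathcal H_P$. By the case $k=1$ and (H3), this holomorphic function of $t$ is bounded by $2^K$ on the polydisc of half that radius. Its derivative $\partial_{t_1}\cdots\partial_{t_{k-1}}$ at zero is $\pm(k-1)!\,e_\alpha(P)$. Cauchy's estimate gives the bound.

**Step 2: Lower Bound at the Center.** Let $\Gamma$ be the matrix of cup products of the $e_\alpha(P_0)$. It is invertible by Poincaré duality. By (H2), it is block anti-triangular, so its determinant involves only the blocks with $k+l=N+1$.

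Each number $c$ in these blocks is determined by a linear system over $\mathbb Q(i)$ of moderate size and bit length. Thus $\det\Gamma$ is a moderate power of $2\pi i$ times a nonzero element of $\mathbb Q(i)$ of moderate bit length. In particular, $|\det\Gamma|\ge2^{-K}$.

In an orthonormal basis for the Hodge norm, the cup product has a unitary matrix. The coordinate matrix of the $e_\alpha(P_0)$ in such a basis therefore has determinant of modulus $|\det\Gamma|^{1/2}$. By Step 1 and Cramer's rule, its inverse has norm at most $2^K$. So the norm of $\lambda$ at $z=0$ is at most $2^K|Y(0)|$.

**Step 3: Transport.** By (H3), the norm of $\lambda$ at any $z$ with $|z|_\infty\le1/2$ is at most $2^K|Y(0)|$. Now apply Step 1 to $P_z$. ∎

Let $\mathbb S$ be the unit sphere of $\mathbb R^{N+1}$, with surface measure $\sigma$. If $P$ has no zero on $\mathbb S$, the image of $\mathbb S$ is a cycle in $\mathbb{CP}^N\setminus X_P$. In a family of such forms with $\Delta\neq0$, integration over this cycle is a flat functional, and
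$$\lambda(e_\alpha(P))=\int_{\mathbb S}U^\alpha P^{-k}\,d\sigma.\tag{7}$$

**Lemma 7.** Let $H\in S_1$, and let $Q$ be a form of degree $D$ with $Q\ge1$ on $\mathbb S$. Suppose that both have rational coefficients of moderate bit length. Then $\int_{\mathbb S}H/Q\,d\sigma$ can be computed to any moderate number of bits in moderate time.

*Proof.* **Step 1: A Differential Equation.** Let $P_t=\Phi+tQ$ and $d(t)=\Delta(P_t)$. For $\operatorname{Re}t\ge0$, let $Y(t)$ be the vector of integrals (7) for $P_t$.

Differentiate $e_\alpha(P_t)$, and lower the pole order using $M_k(P_t)^{-1}$ and (6). Each $M_k$ is inverted at most once. In moderate time this produces a system
$$d(t)Y'(t)=B(t)Y(t)\tag{8}$$
with a polynomial matrix $B$. Since the $e_\alpha$ form a basis, every local solution away from the roots of $d$ comes from a flat functional.

Integrating $U^\alpha e^{-\Phi}$ in polar coordinates gives
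$$Y_\alpha(0)=\frac{D}{(k-1)!}\prod_{i=0}^N\frac2D\,\Gamma\Big(\frac{\alpha_i+1}{D}\Big)$$
if all $\alpha_i$ are even, and $Y_\alpha(0)=0$ otherwise. Here $\Gamma$ is Euler's function. These values are computable to moderate precision in moderate time.

**Step 2: A Path.** Let $J=1+\deg d$. Since $d(0)\ne0$, the roots of $d$ have modulus at least $2^{-K}$. By approximating them, choose a rational $a\in[0,1]$ such that the ray $(1+ia)\mathbb R_{\ge0}$ makes an angle of at least $c/J$ with every root.

Choose points $0=t_0,t_1,\dots,t_\ell$ of $\mathbb Q(i)$ on this ray, of moderate bit length. Take $|t_1|$ of order $2^{-K}$ and much smaller than every root. For $j\geq 1$, take $|t_{j+1}/t_j|-1$ between $c'/J$ and $2c'/J$, where $c'$ is much smaller than $c$. Stop when
$$t_\ell\int_{\mathbb S}\frac{H}{P_{t_\ell}}\,d\sigma=\int_{\mathbb S}\frac{H}{Q+\Phi/t_\ell}\,d\sigma$$
is guaranteed to be close enough to the desired integral. The difference is at most $\sigma(\mathbb S)\max_{\mathbb S}|H|/|t_\ell|$, so $\log|t_\ell|$ and $\ell$ are moderate.

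**Step 3: Continuation.** Consider the disc with center $t_j$ and radius $4|t_{j+1}-t_j|$. For every root $\tau$ of $d$, we have $|1-t/\tau|\ge c/J$ on this disc, after decreasing $c$. Hence the forms $P_t$ are tame there.

By Lemma 6, the fundamental matrix of (8) normalized at $t_j$ is bounded by $2^K$ on the disc of half the radius. Its Taylor polynomial of degree $p$ thus has error at most $2^{K-p}$ at $t_{j+1}$. The Taylor coefficients are computed exactly from (8), in time polynomial in $p$ and $K$.

Multiplying the $\ell$ transition matrices amplifies errors by at most $2^{K\ell}$. Since $K\ell$ is moderate, a moderate $p$ and a moderate initial precision suffice. ∎

### 4.3 Dependence on the State

We next cover the state cube, up to tiny shifts, by charts that stay away from the complex zeros of a given polynomial. In this lemma alone, $K\ge2$ is an arbitrary integer and does not change.

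**Lemma 8.** Fix $n$ and a rational $\kappa\in(0,\frac1{10}]$. Let $\Xi\in\mathbb Z[x_1,\dots,x_n]$ be nonzero, with degree and bit length at most $K$. In time $K^{O(1)}$ one can compute a list of pairs $(\Psi,s)$, together with the inverses $\Psi^{-1}$. Each $\Psi$ is a polynomial automorphism of $\mathbb R^n$ over $\mathbb Q$, and $s\in\mathbb Q^n$ satisfies $|s|_\infty\le2^{-K}$. Moreover:

1. the sets $s+\Psi([-\kappa,\kappa]^n)$ cover $[-1,1]^n$;
2. on the complex unit polydisc, $|\Psi|\le2^{K^{O(1)}}$ and $|\Xi\circ\Psi|\ge2^{-K^{O(1)}}$.

*Proof.* We use induction on $n$, the case $n=0$ being trivial. By subdividing $[-\kappa,\kappa]^n$ and rescaling, we can make the bounds in part 2 hold unchanged on a polydisc of any prescribed radius $K^{O(1)}$.

**Step 1: Roots over a Base Chart.** Write $x=(x',t)$. If $\Xi$ does not involve $t$, append the coordinate $t=z_n/\kappa$ to the charts for $x'$.

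Otherwise let $\Xi_0$ be the primitive square-free part of $\Xi$ in $t$. Apply the induction hypothesis to the product of the discriminant of $\Xi_0$ and the leading coefficients of $\Xi$ and $\Xi_0$. Fix a resulting pair $(\Psi',s')$, with its bounds valid on a polydisc of radius $\varrho$.

On that polydisc, each of the three factors is bounded above and below by $2^{\pm K^{O(1)}}$. So the roots $r_j(z')$ of $\Xi_0(\Psi'(z'),\cdot)$ are holomorphic and satisfy
$$|r_j|\le2^{K_1},\qquad|r_i-r_j|\ge2^{-K_1}\quad(i\ne j),$$
where $K_1=K^{O(1)}$ does not depend on $\varrho$. Take $\varrho$ to be a large multiple of $K_1$, and apply the Borel–Carathéodory inequality to $\log(r_i-r_j)$ on lines. Between any two points of the unit polydisc, $r_i-r_j$ then changes by at most $1/100$ of its modulus at either point.

**Step 2: Candidate Charts.** The function $r_i^*(z')=\overline{r_i(\overline{z'})}$ is again one of the roots. Put $\rho_0=2^{-K}/(40K)$. Compute a polynomial $c_i$ over $\mathbb Q$ within $\rho_0/100$ of $(r_i+r_i^*)/2$ on the unit polydisc. A rounded Taylor polynomial of degree $K^{O(1)}$ suffices. It is obtained in polynomial time by Newton lifting from an approximation of the simple root $r_i(0)$.

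A candidate consists of an index $i$, a power of two $\rho\in[\rho_0,2^{K_1+2}]$, and an integer $\nu$ with $|\nu\kappa|\le21$. Put
$$a=c_i+\nu\kappa\rho,\qquad d_j=|a-r_j|.$$
Up to a constant and an error of $\rho/100$, the function $a-r_j$ is the mean of $r_i-r_j$ and $r_i^*-r_j$. At a real point $w$, both differences have modulus at most $d_i(w)+d_j(w)$. Thus, for real $w$ and complex $z'$ in the unit polydisc,
$$|d_j(z')-d_j(w)|\le\frac{d_i(w)+d_j(w)+2\rho}{100}.\tag{9}$$

Keep the candidate if $d_i(0)\le22\rho$ and $\min_jd_j(0)\ge9\rho$. Discard it if $d_i(0)>30\rho$ or $\min_jd_j(0)<5\rho$. In the remaining cases either decision is allowed, so approximate roots suffice. For each candidate kept, output
$$\Psi(z)=\big(\Psi'(z'),\ a(z')+\rho z_n\big)$$
with each of the shifts $(s',l2^{-K}/K)$, $0\le l\le K$. The map is triangular, so its inverse is polynomial and computable in polynomial time.

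**Step 3: Bounds.** By (9) with $w=0$, the last coordinate of $\Psi$ stays at distance at least $\rho$ from every root on the unit polydisc. Factoring $\Xi$ in $t$ gives part 2.

**Step 4: Covering.** Given $x\in[-1,1]^n$, write $x'=s'+\Psi'(w)$ with $w\in[-\kappa,\kappa]^{n-1}$. There are at most $K$ roots. So one of the $K+1$ points $t=x_n-l2^{-K}/K$ has distance $d\ge20\rho_0$ from the set of roots at $w$.

Let $r_i(w)$ be a nearest root, and choose $\rho$ with $10\rho\le d<20\rho$. Since $|t-\operatorname{Re}r_i(w)|\le d$, some allowed $\nu$ gives $|t-a(w)|\le\kappa\rho$. Then $d_i(w)\le20.1\rho$, and $d_j(w)\ge9.9\rho$ for all $j$. By (9) with $z'=0$, this candidate is kept. With the chosen shift, it covers $x$. ∎

**Proof of Proposition 2.**

**Step 1: Passage to the Sphere.** By adding dummy variables and dividing by their volume, assume that $N\ge3$ is odd. Apply Lemma 2 to $R\prod_i\langle\Lambda(1-u_i^2)\rangle$, with $\Lambda=2^{O(T)}$. This gives a regular function $R_0=A_0/B_0$ of size $T^{O(1)}$ such that, for $x\in[-1,1]^n$,
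$$\int_{[-4,4]^N}\big|R_0-R\,1_{[-1,1]^N}\big|\,du\le2^{-T-4}.$$
Put $R_1=A_0/(B_0+\sum_i(u_i/2)^D)$ with $D$ even. We have $|R_1|\le|R_0|$ everywhere. On the unit cube, $|R_1-R_0|\le N2^{-D}|R_0|$. For $|u|_\infty\ge4$, we have $|R_1|\le|A_0|\,|u|_\infty^{-D/2}$. Hence, for a large enough $D=T^{O(1)}$, the integral $\int_{\mathbb R^N}R_1\,du$ is within $2^{-T-2}$ of the desired one.

If $G$ is even and homogeneous of degree $-N-1$, then $\int_{\mathbb R^N}G(1,u)\,du=\frac12\int_{\mathbb S}G\,d\sigma$. Homogenizing therefore expresses $\int_{\mathbb R^N} R_1\,du$ as
$$y(x)=\int_{\mathbb S}H_x/Q_x\,d\sigma,$$
where $H_x\in S_1$, $\deg Q_x=D$, and the coefficients are polynomials in $x$. The homogenized denominator is at least $U_0^D+\sum_{i\ge1}(U_i/2)^D$. After scaling numerator and denominator, $Q_x\ge1$ on $\mathbb S$ for every real $x$.

The polynomial $t\mapsto\Delta(Q_0+t\Phi)$ has moderate degree and leading coefficient $\Delta(\Phi)\ne0$. Choose a small positive rational $t$ of moderate bit length that is not a root, and replace $Q_x$ by $Q_x+t\Phi$. We can arrange that this changes $y$ by at most $2^{-T-2}$ on $[-1,1]^n$. Now $\Xi(x)=\Delta(Q_x)$ is a nonzero polynomial, computable in moderate time. It remains to approximate $y$ within $2^{-T-1}$.

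**Step 2: Local Polynomials.** Put $\zeta=2^{-T-1}/(n+3)$ and $\kappa=4^{-n-2}$. On $[-2,2]^n$, both $y$ and its gradient are bounded by $2^K$. Clear the denominators of $\Xi$ and apply Lemma 8. We obtain moderately many pairs $(\Psi_i,s_i)$, $1\le i\le M$, with shifts so small that $|y(x)-y(x-s_i)|\le\zeta$ on $[-1,1]^n$.

The forms $Q_{\Psi_i(z)}$ are tame on the unit polydisc. For real $z$ they are at least $1$ on $\mathbb S$, so the integrals (7) at $z=0$ have modulus at most $\sigma(\mathbb S)$. By Lemma 6, $y\circ\Psi_i$ extends holomorphically and is bounded by $2^K$ for $|z|_\infty\le1/2$.

Its Taylor polynomial of degree $p$ thus has error at most $2^K(4\kappa)^p$ on $[-2\kappa,2\kappa]^n$. Tensor interpolation at $(p+1)^n$ equispaced nodes has operator norm at most $2^{np}$, and $2^n\cdot4\kappa\le1/4$. Lemma 7 supplies the values at the nodes. For a moderate $p$, we obtain polynomials $p_i$ over $\mathbb Q$ with
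$$|p_i-y\circ\Psi_i|\le\zeta\quad\text{on }[-2\kappa,2\kappa]^n.$$

**Step 3: Gluing.** Put $z_i(x)=\Psi_i^{-1}(x-s_i)$. For a positive integer $e$, define
$$\omega_i=\frac1{1+\sum_{l=1}^n(z_{i,l}/\kappa)^{2e}},\qquad\widetilde R=\frac{\sum_i\omega_i\,p_i(z_i)}{\sum_i\omega_i}.$$
Fix $x\in[-1,1]^n$. The covering property gives $\sum_i\omega_i\ge1/(n+1)$. If $|z_i|_\infty\le2\kappa$, then $|p_i(z_i)-y(x)|\le2\zeta$. Otherwise, for a large enough moderate $e$,
$$\omega_i\,|p_i(z_i)-y(x)|\le2^K(|z_i|_\infty/\kappa)^{np-2e}\le\zeta/M.$$
Hence $|\widetilde R-y|\le(n+3)\zeta=2^{-T-1}$. Multiplying numerator and denominator by $\prod_i\omega_i^{-1}$ and clearing denominators shows that $\widetilde R$ is regular. Since $n$ is fixed, the expansion takes moderate time. ∎

## 5 Examples and Lower Bounds

Three examples show that the degree in Theorem 1 is nearly optimal, and that the theorem fails for polynomials or without Assumption 2. Here a rational function of degree $d$ is any quotient of real polynomials of degree at most $d$ whose denominator has no zero on $\widehat{\mathcal X}$. Its coefficients, and the parameters $\gamma$ and $\beta$, are unrestricted.

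**Theorem 2 (Degree Lower Bounds).** There are three fixed problems satisfying Assumption 1, each with a single initial state, for which the following hold as the margin $\delta=2^{-L}$ tends to zero.

(a) The first satisfies Assumption 2, and every rational barrier function has degree at least $2^{(1-o(1))\sqrt L}$.

(b) The second satisfies Assumption 2, and every polynomial barrier function has degree $\Omega(1/\delta)$.

(c) The third violates Assumption 2, and every rational barrier function has degree $\Omega(\delta^{-1/2})$.

The three proofs start in the same way. Let $\mathcal X_0=\{x_0\}$ and $\epsilon=\mathbb P_{\rm RA}(x_0)-\delta>0$, and let $v$ be a barrier function of degree $d\geq1$. By Lemma 1 we may take $\beta=0$ without changing the degree. Since $0<\epsilon\le v(x_0)\le\gamma\mathbb E[v(f(x_0,\theta))]$,
$$v\le\mathbb P_{\rm RA}\ \text{ on }\widehat{\mathcal X},\qquad\mathbb E\big[(\mathbb P_{\rm RA}-v)(f(x_0,\theta))\big]\le\delta.\tag{10}$$

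**Example 1 (proof of (a)).** Let
$$x_{k+1}=2x_k+\theta_k,\quad\mathcal X=(-1,4),\quad\mathcal X_r=(1,4),\quad x_0=0,\quad\widehat{\mathcal X}=[-3,9].$$
The transition density is bounded, so Assumption 2 holds.

Put $Y=\sum_{j\ge0}2^{-j-1}\theta_j\in[-1,1]$. From a state $x\in\mathcal C=(-1,1]$ we have $2^{-k}x_k\to x+Y$. Almost surely the trajectory leaves $\mathcal C$, and it does so into the target exactly when $x+Y>0$. Thus, on $[-1,1]$, $\mathbb P_{\rm RA}$ equals $V(x)=\Pr(x+Y>0)$, which is a rescaled Fabius function [27].

The identity $V(x)=\frac12\int_{2x-1}^{2x+1}V$ shows that $V$ is smooth. Its derivative $\rho=V'$ is even, supported in $[-1,1]$, and at least $1/2$ on $[-\frac12,\frac12]$. It satisfies
$$\rho'(x)=2\rho(2x+1)-2\rho(2x-1).$$
For $k\ge1$, it follows that $V^{(k+1)}$ consists of $2^k$ adjacent compressed copies of $\rho$, multiplied by $\pm2^{k(k+1)/2}$. The copies form $2^{k-1}$ consecutive pairs with opposite signs. The middle half $I$ of each copy has length $2^{-k}$, and $|V^{(k+1)}|\ge1$ on $I$.

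Suppose that, on one such $I$, the function $v^{(k+1)}$ nowhere has the strict sign of $V^{(k+1)}$. Then $(V-v)^{(k+1)}$ has constant sign and modulus at least $1$ on $I$. Put $s=2^{-k}/(k+2)$. The forward difference of $V-v$ of order $k+1$ and step $s$ has modulus at least $s^{k+1}$ on the initial subinterval of $I$ of length $s$. Integrating and using (10),
$$s^{k+2}\le2^{k+1}\int_{-1}^1|V-v|\le2^{k+2}\delta.$$

Take the largest $k$ with $(s/2)^{k+2}>\delta$, so that $k=(1-o(1))\sqrt L$. For this $k$, the function $v^{(k+1)}$ takes the sign of $V^{(k+1)}$ somewhere in every $I$. It is therefore not identically zero and has at least $2^{k-1}$ zeros. Its numerator has degree at most $(k+2)d$. Hence $d\ge2^{k-1}/(k+2)$. ∎

**Example 2 (proof of (b)).** Let
$$x_{k+1}=\theta_k,\quad\mathcal X=(0,3),\quad\mathcal X_r=(0,2),\quad x_0=5/2,\quad\widehat{\mathcal X}=[-1,3].$$
Again the transition density is bounded. By (10), $v\le1_{(0,1]}$ on $[-1,1]$, and $\int_{-1}^1v\ge1-2\delta$.

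We use the classical quadrature argument for one-sided approximation. Take the Gauss–Legendre rule with an odd number $l\in\{d+1,d+2\}$ of nodes. It is exact for $v$. Its weights are positive and symmetric and sum to $2$, and the node $0$ has weight $w_0\ge c/l$. Therefore $\int_{-1}^1v\le1-w_0/2$. This gives $d+2\ge c/(4\delta)$. ∎

**Example 3 (proof of (c)).** For the state $(x,y,s)$, let
$$x^+=(1-s)(2x^2-1)+s\theta_1,\qquad y^+=x+4\theta_2,\qquad s^+=0.$$
Take $\mathcal X=(-2,2)\times(-3,6)\times(-2,2)$ and $\mathcal X_r=\mathcal X\cap\{y>3\}$. The initial state is $(0,0,1)$, and $\widehat{\mathcal X}$ is a large box. Assumption 2 fails because every transition lands in the plane $s=0$.

From $(x,y,0)\in\mathcal C$ with $|x|\le1$, the next state lies in $\mathcal C$ with probability $3/4$, and in the target with probability $(1+x)/8$. So $\mathbb P_{\rm RA}(x,y,0)=V(x)$, where
$$V(\cos\phi)=\frac12+\frac18\sum_{j\ge0}\Big(\frac34\Big)^j\cos(2^j\phi).$$

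After the first step, $(x,y)$ is uniform on $[-1,1]\times[-4,4]$. By (10), some $y\in(-3,3)$ satisfies $\int_{-1}^1(V(x)-v(x,y,0))\,dx\le3\delta$. Put $u(x)=\max\{0,v(x,y,0)\}$. Then $0\le u\le V\le1$. The function $u$ has at most $2d$ monotone pieces, so its total variation is at most $2d$.

Treating separately the angles within $\sqrt\delta$ of $0$ and $\pi$, we get $\int_0^\pi(V-u)(\cos\phi)\,d\phi\le C\sqrt\delta$. Now integrate $V(\cos\phi)$ against $\cos(2^j\phi)$, and use integration by parts for $u$. This gives
$$\frac{\pi}{16}\Big(\frac34\Big)^j\le C\sqrt\delta+2d\,2^{-j}.$$
Take the largest $j$ for which the left side is at least $2C\sqrt\delta$. Then $d\ge c(3/2)^j\ge c(4/3)^j\ge c'\delta^{-1/2}$. ∎

## 6 Conclusion

For a fixed polynomial system satisfying Assumptions 1 and 2, a reach-avoid specification with margin $2^{-L}$ has a rational barrier function that can be found and checked in time $\exp(O(\sqrt{L\log L}))$. The degree bound is optimal in the worst case, up to a factor $O(\sqrt{\log L})$ in the exponent. No subpolynomial degree bound holds in general for polynomial barrier functions, or without absolute continuity.

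The result is asymptotic, and the algorithm has not been implemented. Its constants depend on the system, including its dimension. The threshold $L_0$ comes from a compactness argument, and we do not claim that it can be computed from the system. The procedure certifies specifications with positive margin and does not refute false ones. It remains open whether the factor $\sqrt{\log L}$ can be removed, and whether a semidefinite hierarchy can attain a comparable rate.
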